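\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\I}{\mathbf 1}
\newcommand{\bbC}{\mathbb C}
\newcommand{\sS}{\mathsf S}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sR}{\mathsf R}
\newcommand{\sB}{\mathsf B}
\newcommand{\sD}{\mathsf D}
\newcommand{\sF}{\mathsf F}
\newcommand{\sP}{\mathsf P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\title{Strong subadditivity of subentropy\\ and the entanglement needed to violate it}
\author{Claude}
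\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that subentropy is strongly subadditive, with conditioning system $B$,
on every finite-dimensional state $\rho_{ABC}$ that satisfies the reduction
criterion across both $A:BC$ and $AB:C$. A violation therefore requires
distillable entanglement across one of these two cuts. The same holds for the
dimension-independent Nichols--Wootters entropies $\sR_\alpha$. For the finite
family $\sS_k^{(D)}$ we obtain the inequality on these states when $D$ exceeds a
state-dependent threshold, and for every admissible $D$ when one party is
classical. If the criterion holds across $AB:C$, the Schmidt number across $A:BC$
is at most $m$, and $\dim C=r$, then the subentropy defect is at most
$H_{mr}-H_m-H_r+1$, and this bound is sharp. The third cut gives no such
protection: we construct a five-qubit counterexample that has positive partial
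transpose across $B:AC$ and separable two-party marginals. Its bound entanglement
across that cut is certified by its spectrum and the spectra of three marginals.
We also extend the entropy-exchange bound of Zhang, Zhang and Ma from
mixed-unitary channels to all unital channels.
\end{abstract}

\section{Introduction}

How much entanglement does it take to break strong subadditivity (SSA) for the
subentropy? We show that it takes distillable entanglement between one of the two
outer parties and the rest. In particular, no fully separable state is a
counterexample. The conditioning system needs much less: bound entanglement across
its cut is compatible with a violation, even when no two parties are entangled
with each other.

Jozsa, Robb and Wootters~\cite{JRW} found the subentropy $\sQ$ in their study of
accessible information. Nichols and Wootters~\cite{NW} joined it to the von Neumann
entropy in two ways: by a finite family $\sS_k^{(D)}$, which depends on an ambient
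dimension $D$, and by binomial averages $\sR_\alpha$ of that family, which do not.
Subadditivity of $\sQ$, conjectured in~\cite{Datta}, was proved by Zhang, Zhang and
Ma~\cite{ZZM} for the whole finite family and independently by Patil~\cite{Patil}
for $\sQ$. Sharp lower bounds on the subentropy gap followed in~\cite{ZZM2}.

Both~\cite{ZZM} and~\cite{Patil} show that the Lieb--Ruskai theorem~\cite{LR} does
not carry over to $\sQ$. The counterexamples of~\cite{ZZM} consist of an entangled
pure state on $AB$ and an independent mixed state on $C$, and the largest defect is
determined there within this class. In the positive direction, SSA holds for pure
tripartite states~\cite{ZZM} and for classical distributions~\cite{Patil}. The
latter is the closest earlier result to ours. It is proved by merging rows and
columns of probability tables, and it leaves open the case of separable states with
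noncommuting components.

Our first result is SSA for $\sQ$ and every $\sR_\alpha$ under the two operator
inequalities
\begin{equation}\label{eq:R}
 \rho_{ABC}\leqslant\I_A\otimes\rho_{BC},\qquad
 \rho_{ABC}\leqslant\rho_{AB}\otimes\I_C .
\end{equation}
They hold for fully separable states, for states with positive partial transpose
(PPT) across $A:BC$ and $AB:C$, and more generally whenever both cuts are
undistillable. We obtain a dimension-free remainder and all equality cases. For
$\sS_k^{(D)}$ our result is weaker: under~\eqref{eq:R}, SSA holds for all $k$ if
$D$ is large enough for the given state, or if one party is classical.

The second result bounds the subentropy defect when only the second inequality
in~\eqref{eq:R} is assumed. The maximum found in~\cite{ZZM} for a pure pair and an
independent ancilla is then the maximum over all mixed states with the same
bounds on the Schmidt number and on $\dim C$, whatever the size of $B$.

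The third result is a counterexample that is PPT across $B:AC$. This is a real
difference between subentropy and linear entropy, whose bipartite gaps are closely
linked~\cite{ZZM2}: for linear entropy, PPT across $B:AC$ implies SSA.

The first two results rest on a variational formula in the style of
Kosaki~\cite{Kosaki} for a shifted version of $x\log x$, the function behind
Ferreri's hypoentropy~\cite{Ferreri}. One inequality in~\eqref{eq:R} makes an
operator in this formula positive, and the other controls the weight multiplying
it. An interpolation between four spectra then passes from hypoentropy to
$\sR_\alpha$. The counterexample saturates SSA for linear entropy, so that its sign
is decided by a cubic term.

Section~\ref{sec:prelim} recalls the facts we use. Section~\ref{sec:main} states the
results, and Section~\ref{sec:app} applies them to entanglement detection and to
unital channels. The proofs are in Section~\ref{sec:proofs}, and
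Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and the two entropy families}

Hilbert spaces have finite dimension, and $\log$ is the natural logarithm. We write
$\pi_n=\I_n/n$, $H_n=\sum_{j=1}^n1/j$ and $\sP_j(\sigma)=\Tr\sigma^j$. The symbol
$\prec$ denotes majorization of spectra, with zeros appended as needed. For a state
$\sigma$ whose spectrum, padded with zeros, is $\lambda_1,\dots,\lambda_D$, we use
the formula \cite[Appendix A.6]{ZZM}
\begin{equation}\label{eq:Sk}
 \sS_k^{(D)}(\sigma)=\int_0^\infty\left[\frac Dk-\frac1{1+t}
 -\binom{D-1}{k-1}^{-1}\mathrm e_k\Big(\frac t{t+\lambda_1},\dots,
 \frac t{t+\lambda_D}\Big)\right]\dif t ,
\end{equation}
where $1\leqslant k\leqslant D$ and $\mathrm e_k$ is the elementary symmetric
polynomial. The case $k=1$ is the von Neumann entropy and the case $k=D$ is $\sQ$,
with $\sQ(\pi_n)=\log n-H_n+1$. Each $\sS_k^{(D)}$ is concave and Schur concave,
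vanishes on pure states, and is nondecreasing in $D$ \cite[Appendix A]{ZZM}.

For $0\leqslant\alpha\leqslant1$ put $\beta=1-\alpha$. The continuous family
of~\cite{NW} is
\begin{equation}\label{eq:Ralpha}
 \sR_\alpha=\sum_{k=1}^D\binom{D-1}{k-1}\alpha^{k-1}\beta^{D-k}\,\sS_k^{(D)} .
\end{equation}
It does not depend on $D$, and $\sR_1=\sQ$.

Given $\rho=\rho_{ABC}$ and a spectral function $f$, define the \emph{defect}
\[
 \delta f=f(\rho_{ABC})+f(\rho_B)-f(\rho_{AB})-f(\rho_{BC}).
\]
For an entropy, SSA is the inequality $\delta f\leqslant0$. As in~\cite{ZZM}, an
ambient dimension is admissible if $D\geqslant\dim(ABC)$. Inserting~\eqref{eq:Sk}
into~\eqref{eq:Ralpha} and using
$\sum_{k=0}^D\alpha^k\beta^{D-k}\mathrm e_k(y)=\prod_i(\beta+\alpha y_i)$ gives
\begin{equation}\label{eq:defect}
 \delta\sR_\alpha=-\frac1\alpha\int_0^\infty\delta\big(e^{-\ell(t)}\big)\dif t,
 \qquad \ell_\sigma(t)=\Tr\log\frac{t+\sigma}{t+\beta\sigma},
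 \qquad 0<\alpha\leqslant1 .
\end{equation}

\subsection{The reduction criterion}

A state $\omega_{XY}$ satisfies the reduction criterion with respect to $X$ if
$\omega_{XY}\leqslant\I_X\otimes\omega_Y$ \cite{CAG,HH}. Thus~\eqref{eq:R} is the
criterion with respect to $A$ and with respect to $C$; for the two outer cuts we
always mean these versions. The reduction map
\begin{equation}\label{eq:redmap}
 \cR(Z)=(\Tr Z)\I-Z=\sum_{i<j}L_{ij}Z^{\mathsf T}L_{ij}^\dagger,
 \qquad L_{ij}=|i\rangle\langle j|-|j\rangle\langle i|,
\end{equation}
is a transposition followed by a completely positive map. Hence PPT states satisfy
the criterion. We use three further facts.
\begin{itemize}
\item A state that violates the criterion is distillable~\cite{HH}.
\item If $\omega_{XY}\leqslant\I_X\otimes\omega_Y$, then
$\omega_{XY}\prec\omega_Y$ (Hiroshima~\cite{Hiroshima}).
\item A state of Schmidt number at most $m$ satisfies
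$\omega_{XY}\leqslant m\,\I_X\otimes\omega_Y$. For pure states the converse also
holds~\cite{TH}.
\end{itemize}

\subsection{The product gap and the adapted divergence}

We need the following results of~\cite{ZZM}, for $2\leqslant k\leqslant D$. The
product gap
\[
 \Delta_k^{(D)}(\lambda,\mu)=\sS_k^{(D)}(\lambda)+\sS_k^{(D)}(\mu)
 -\sS_k^{(D)}(\lambda\otimes\mu)
\]
is concave in each probability vector. Among vectors of lengths $m,r\geqslant2$
with $mr\leqslant D$, its unique maximum is at the uniform pair
\cite[Theorems 3.6 and 3.7]{ZZM}.

There is a finite measure $\mu_{D,k}$ on isometries $V:\bbC^j\to\bbC^D$,
$1\leqslant j\leqslant D$, invariant under left multiplication by unitaries, such
that on states \cite[Proposition 2.2]{ZZM}
\begin{equation}\label{eq:compression}
 \sS_k^{(D)}(\sigma)=-\int\Tr\big[V^\dagger\sigma V\log(V^\dagger\sigma V)\big]
 \dif\mu_{D,k}(V)-(H_k-1).
\end{equation}
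With $\sB_+(X\|Y)=\Tr X(\log X-\log Y)-\Tr(X-Y)$, the adapted divergence is
\[
 \sB_k^{(D)}(X\|Y)=\int\sB_+(V^\dagger XV\|V^\dagger YV)\dif\mu_{D,k}(V).
\]
For every pinching $\cP$ it satisfies \cite[Section 5.1.2]{ZZM}
\begin{equation}\label{eq:pinch}
 \sS_k^{(D)}(\cP(\sigma))-\sS_k^{(D)}(\sigma)=\sB_k^{(D)}(\sigma\|\cP(\sigma)).
\end{equation}
Equations~\eqref{eq:compression} and~\eqref{eq:pinch} also hold at $k=1$, with
$\mu_{D,1}$ the Haar measure on unitaries.

\section{Main results}\label{sec:main}

We begin with the sufficient condition for SSA, then relax one half of it, and then
show that a condition on the middle cut cannot replace it. The last two subsections
treat classical parties and the trace inequality behind the first two theorems.

\subsection{Strong subadditivity and equality}

Put $\varepsilon_A=\Tr\rho_B^2-\Tr\rho_{AB}^2$ and
$\varepsilon_C=\Tr\rho_B^2-\Tr\rho_{BC}^2$.

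\begin{thm}[SSA under the reduction criterion]\label{th:ssa}
Let $\rho_{ABC}$ satisfy~\eqref{eq:R}, and let $0<\alpha\leqslant1$. Then
$\varepsilon_A,\varepsilon_C\geqslant0$ and
\begin{equation}\label{eq:ssa}
 \sR_\alpha(\rho_{AB})+\sR_\alpha(\rho_{BC})-\sR_\alpha(\rho_B)
 -\sR_\alpha(\rho_{ABC})\geqslant\frac{\alpha}{2200}\,\varepsilon_A\varepsilon_C .
\end{equation}
The left side vanishes exactly when $\rho_B$ has the same nonzero spectrum as
$\rho_{AB}$ or as $\rho_{BC}$.
\end{thm}

Consequently, a state that violates SSA for $\sQ$ or for any $\sR_\alpha$ is
distillable across $A:BC$ or across $AB:C$. We have not optimized the number $2200$.

\begin{cor}[The finite family in large ambient dimension]\label{cor:finite}
If $\rho_{ABC}$ satisfies~\eqref{eq:R}, there is $D_0=D_0(\rho)$ such that
$\delta\sS_k^{(D)}\leqslant0$ for all $D\geqslant D_0$ and
$1\leqslant k\leqslant D$.
\end{cor}

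\begin{remark}
Neither inequality in~\eqref{eq:R} can be relaxed by a factor larger than one. Let
$\rho_{AB}$ be a mixture of two orthogonal Bell states with weights
$\lambda=(\frac{1+\eta}2,\frac{1-\eta}2)$, $0<\eta\leqslant1$, and take
$\rho=\rho_{AB}\otimes\pi_2$. Then $\rho\leqslant\rho_{AB}\otimes\I_C$ and
$\rho\leqslant(1+\eta)\I_A\otimes\rho_{BC}$. For every $k\geqslant2$,
\[
 \delta\sS_k^{(D)}=\Delta_k^{(D)}(\pi_2,\pi_2)-\Delta_k^{(D)}(\lambda,\pi_2)>0 .
\]
The defect is zero at $k=1$, so $\delta\sR_\alpha>0$ for every $\alpha>0$.
\end{remark}

\subsection{The largest defect with one undistillable cut}

\begin{thm}[Sharp bound on the defect]\label{th:max}
Let $m,r\geqslant2$ be integers and $\dim C=r$. Suppose that
\[
 \rho_{ABC}\leqslant m\,\I_A\otimes\rho_{BC},\qquad
 \rho_{ABC}\leqslant\rho_{AB}\otimes\I_C .
\]
Then
\begin{equation}\label{eq:max}
 \delta\sQ\leqslant H_{mr}-H_m-H_r+1 .
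\end{equation}
Equality holds exactly when $\rho_{ABC}=\proj\psi_{AB}\otimes\pi_r$ with $\psi$
maximally entangled of Schmidt rank $m$.
\end{thm}

The first hypothesis holds if the Schmidt number across $A:BC$ is at most $m$, and
hence if $\dim A\leqslant m$. So, for states undistillable across $AB:C$, the defect
gives a lower bound on that Schmidt number. If $A$ and $C$ are qubits, the defect of
such a state is at most $1/12$ for every $B$.

\subsection{Failure with positive partial transpose}

Let $A=C=\bbC^2$ and $B_0=\bbC^2\otimes\bbC^2$. On $A\otimes B_0\otimes C$, write
tensor products of Pauli matrices as four-letter words, and set
\begin{align*}
 U&=\tfrac1{\sqrt3}(XZII+YIZI+ZZZI),\\
 W&=\tfrac1{\sqrt3}(IIXX+IXIY+IXXZ),\\
 \Pi&=\tfrac14(IIII+XZXX+YXZY-ZYYZ),\\
 M&=3\I+2\Pi+3U+2W .
\end{align*}
For $\nu\geqslant1$, take $B=B_0\oplus\bbC^\nu$, $L=2000$, and
\begin{equation}\label{eq:example}
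 \rho^{(\nu)}=\frac{M\oplus\big(L\,\proj0_A\otimes\I_\nu\otimes\proj0_C\big)}
 {56+\nu L}.
\end{equation}

\begin{thm}[A PPT counterexample]\label{th:ppt}
Each $\rho^{(\nu)}$ is a state that equals its partial transpose on $B$. Its three
two-party marginals are separable, and $\delta\sP_2=0$. Moreover:
\begin{enumerate}
\item[(i)] the five-qubit state $\rho^{(4)}$ has $\delta\sQ>0$;
\item[(ii)] for each $0<\alpha\leqslant1$ and all sufficiently large $\nu$, the
state $\rho^{(\nu)}$ has $\delta\sR_\alpha>0$. Such a state also has
$\delta\sS_k^{(D)}>0$ whenever $D$ is large enough and $k/D$ is close enough to
$\alpha$.
\end{enumerate}
\end{thm}

The violation we certify in (i) is very small, about $3\times10^{-11}$. Its sign is
proved by exact estimates.

\subsection{A classical party}

A party is called classical if the state is block diagonal with respect to an
orthonormal basis of that party.

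\begin{thm}[All indices and ambient dimensions]\label{th:classical}
Suppose that $A$ or $C$ is classical and~\eqref{eq:R} holds, or that $B$ is
classical. Then $\delta\sS_k^{(D)}\leqslant0$ for every admissible $D$ and every
$1\leqslant k\leqslant D$.
\end{thm}

The proof uses the following property of the adapted divergence.

\begin{lem}[Data processing]\label{lem:dpi}
For every unital channel $\cE$ on $M_D(\bbC)$, all $X,Y\geqslant0$ and all $k$,
\[
 \sB_k^{(D)}(\cE(X)\|\cE(Y))\leqslant\sB_k^{(D)}(X\|Y).
\]
\end{lem}

\subsection{The hypoentropy inequality}

For $s>0$ and $x\geqslant0$, put
\[
 h_s(x)=(s+x)\log(1+x/s)-x,\qquad\text{so that}\qquad h_s''(x)=\frac1{s+x}.
\]
The quantity $h_s(1)-\Tr h_s(\sigma)$ is the hypoentropy~\cite{Ferreri} of the
spectrum of $\sigma$, with parameter $1/s$.

\begin{prop}\label{prop:hypo}
If $\rho_{ABC}$ satisfies~\eqref{eq:R}, then $\delta\Tr h_s\geqslant0$ for every
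$s>0$.
\end{prop}

For classical distributions this is proved in~\cite{FMS}. For $1<q<2$, comparing
second derivatives shows that $x^q$ is a positive multiple of
$\int_0^\infty h_s(x)s^{q-2}\dif s$. The proposition therefore also gives SSA
under~\eqref{eq:R} for the Tsallis entropies of these orders, which fail it on
general states~\cite{PV}.

\section{Applications}\label{sec:app}

\paragraph{Bound entanglement from spectra.}
The majorization criterion~\cite{NK} compares the spectrum of a bipartite state with
the spectra of its marginals. By Hiroshima's theorem it cannot detect PPT
entanglement. Entropy-like criteria that do detect it have been built from other
positive maps~\cite{ASH}. The next corollary shows that spectra of marginals can
suffice once one side of the cut is divided into two parts. Its first assertion is
a known consequence of the multipartite reduction maps; see~\cite{Hall}.

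\begin{cor}\label{cor:spectra}
Every state that is PPT across $B:AC$ has $\delta\sP_2\geqslant0$. Every state with
$\delta\sP_2=0$ and $\delta\sQ>0$ is entangled across $B:AC$. In particular, the
PPT state $\rho^{(4)}$ is entangled across $B:AC$, and so is every state with the
same spectra on $ABC$, $AB$, $BC$ and $B$.
\end{cor}

\paragraph{Entropy exchange.}
The following bound is proved in \cite[Theorem 3.19]{ZZM} for mixed-unitary
channels. Its validity for all unital channels when $1<k<d$ is one of the questions
in Section~6 of that paper.

\begin{cor}\label{cor:exchange}
Let $\cE$ be a unital channel on $M_d(\bbC)$ with a complementary channel
$\widehat\cE$ of output dimension $d'$, and put $N=\max(d,d')$. For every state
$\sigma$ and $1\leqslant k\leqslant d$,
\[
 \sS_k^{(d)}(\cE(\sigma))-\sS_k^{(d)}(\sigma)\leqslant
 \sS_k^{(N)}(\widehat\cE(\sigma)).
\]
\end{cor}

\section{Proofs of main results}\label{sec:proofs}

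We prove the hypoentropy inequality first. The other statements follow in the order
in which they were given.

\subsection{A variational formula and the hypoentropy inequality}

\subsubsection{The variational formula}

Fix $s>0$. Let $\kappa(x)=h_s(x)/x$, with $\kappa(0)=0$. For matrices
$0\leqslant\rho\leqslant\sigma$, define
\[
 \sD(\rho,\sigma)=\Tr\rho\big(\kappa(\sigma)-\kappa(\rho)\big).
\]
For $0<\tau<1$ put $c_\tau(y)=y/(s+(1-\tau)y)$, and for an arbitrary matrix $P$ put
\[
 \sF_\tau(P;\rho,\sigma)=
 \Tr c_\tau(\rho)\big[(\I-P)^\dagger(\sigma-\rho)(\I-P)+P^\dagger\rho P\big]
 +\frac1\tau\Tr\rho P^\dagger P .
\]

\begin{lem}\label{lem:var}
$\displaystyle\sD(\rho,\sigma)=\int_0^1(1-\tau)\min_P\sF_\tau(P;\rho,\sigma)\dif\tau$.
\end{lem}

\begin{proof}
Evaluate the traces in an eigenbasis of $\rho$. The term belonging to a basis vector
$e$ depends only on $p=Pe$, so the terms can be minimized separately. If
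$\rho e=0$, the term is zero. Suppose $\rho e=ye$ with $y>0$, and put
\[
 a=s+(1-\tau)y,\qquad v=(\sigma-\rho)e=(\sigma-y)e .
\]
The term equals
\[
 \frac ya\Big[\langle e,v\rangle-2\operatorname{Re}\langle p,v\rangle
 +\langle p,(\sigma+a/\tau)p\rangle\Big].
\]
Its minimum is attained at $p=(\sigma+a/\tau)^{-1}v$ and is
$\langle e,f_\tau(\sigma)e\rangle$, where
\[
 f_\tau(x)=\frac{y(x-y)(a+\tau y)}{a(a+\tau x)}
 =\frac yx\cdot\frac{(x-y)^2}{a+\tau x}+\Big(1-\frac yx\Big)\frac{y^2}{a}.
\]
Only $x>0$ occurs, because $\rho\leqslant\sigma$ makes $e$ orthogonal to
$\ker\sigma$. For $z\geqslant0$, Taylor's formula gives
\[
 \int_0^1(1-\tau)\frac{(z-y)^2}{a+\tau z}\dif\tau=h_s(z)-h_s(y)-h_s'(y)(z-y).
\]
Use this at $z=x$ and $z=0$, with weights $y/x$ and $1-y/x$. The terms containing
$h_s'(y)$ cancel, and
\[
 \int_0^1(1-\tau)f_\tau(x)\dif\tau=\frac yxh_s(x)-h_s(y)
 =y\big(\kappa(x)-\kappa(y)\big).
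\]
Summing over the eigenbasis proves the lemma.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:hypo}}

\begin{proof}
Take $\rho=\rho_{ABC}$ and $\sigma=\I_A\otimes\rho_{BC}$, so that
$\sigma_{AB}=\I_A\otimes\rho_B$. Let $P$ act on $AB$ and put $P'=P\otimes\I_C$. By
the first inequality in~\eqref{eq:R},
\[
 Y=(\I-P')^\dagger(\sigma-\rho)(\I-P')+P'^\dagger\rho P'\geqslant0 .
\]
The function $c_\tau$ is operator monotone, so the second inequality
in~\eqref{eq:R} gives $c_\tau(\rho)\leqslant c_\tau(\rho_{AB})\otimes\I_C$. Hence
$\Tr c_\tau(\rho)Y\leqslant\Tr c_\tau(\rho_{AB})\Tr_CY$. Since $P'$ acts trivially
on $C$, this says that
\[
 \sF_\tau(P';\rho,\sigma)\leqslant\sF_\tau(P;\rho_{AB},\sigma_{AB}).
\]
Minimize over $P$ and integrate. Lemma~\ref{lem:var} yields
$\sD(\rho,\sigma)\leqslant\sD(\rho_{AB},\sigma_{AB})$, which is
\[
 \Tr h_s(\rho_{BC})-\Tr h_s(\rho_{ABC})\leqslant\Tr h_s(\rho_B)-\Tr h_s(\rho_{AB}).
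 \qedhere
\]
\end{proof}

\subsection{Strong subadditivity and its equality cases}

\subsubsection{Proof of Theorem~\ref{th:ssa}}

\begin{proof}
Partial traces of~\eqref{eq:R} give $\rho_{AB}\leqslant\I_A\otimes\rho_B$ and
$\rho_{BC}\leqslant\rho_B\otimes\I_C$. By Hiroshima's theorem,
\begin{equation}\label{eq:major}
 \rho_{ABC}\prec\rho_{AB}\prec\rho_B,\qquad\rho_{ABC}\prec\rho_{BC}\prec\rho_B .
\end{equation}
In particular $\varepsilon_A,\varepsilon_C\geqslant0$. Write $\ell_B$ for
$\ell_{\rho_B}$, and likewise for the other three states. For $x,y\in[0,1]$ put
\[
 \ell_{x,y}=(1-x)(1-y)\ell_B+x(1-y)\ell_{AB}+(1-x)y\,\ell_{BC}+xy\,\ell_{ABC},
 \qquad\phi_{x,y}=e^{-\ell_{x,y}} .
\]
Integrating $\partial_x\partial_y\phi_{x,y}$ over the unit square gives, for each
$t>0$,
\begin{equation}\label{eq:split}
 \delta(e^{-\ell})=\iint\phi_{x,y}\,(-\delta\ell)\dif x\dif y
 +\iint\phi_{x,y}\,\partial_x\ell_{x,y}\,\partial_y\ell_{x,y}\dif x\dif y .
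\end{equation}
By~\eqref{eq:defect}, we have to bound the integral of~\eqref{eq:split} over $t$
from below.

\emph{The first term.} Let $\Lambda(t)$ be the defect of
$\sigma\mapsto-\Tr\log(\I+\sigma/t)$. It is $O(|\log t|)$ at zero. It is $O(t^{-2})$
at infinity, because the four traces agree. So $\Lambda$ is integrable. Since
$\partial_sh_s(z)=\log(1+z/s)-z/s$ and $h_s(z)\to0$ as $s\to\infty$,
Proposition~\ref{prop:hypo} gives
\[
 \int_s^\infty\Lambda(t)\dif t=\delta\Tr h_s\geqslant0\qquad(s>0),
\]
and the inequality extends to $s=0$. If $w$ is bounded, nonnegative and
nondecreasing, its nonempty superlevel sets are half-lines, and therefore
\begin{equation}\label{eq:weights}
 \int_0^\infty w(t)\Lambda(t)\dif t\geqslant0 .
\end{equation}

Fix $x,y$ and write $\phi=\phi_{x,y}$, so that $0<\phi\leqslant1$. We have
$-\delta\ell(t)=\Lambda(t)-\Lambda(t/\beta)$. A change of variable gives
\[
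 \int_0^\infty\phi\,(-\delta\ell)\dif t=\int_0^\infty w\Lambda\dif t,
 \qquad w(t)=\phi(t)-\beta\phi(\beta t),
\]
where the terms with argument $t/\beta$ or $\beta t$ are omitted if $\beta=0$. The
function $-t^2\ell_{x,y}'(t)$ is a nonnegative combination of the functions
\[
 \frac{\alpha\lambda t^2}{(t+\lambda)(t+\beta\lambda)},\qquad\lambda\geqslant0,
\]
so it is nonnegative and nondecreasing. Thus $\phi$ is nondecreasing, and so is
$\chi=t^2\phi'=-t^2\ell_{x,y}'\phi$. It follows that $0\leqslant w\leqslant1$ and
$t^2w'(t)=\chi(t)-\chi(\beta t)\geqslant0$. By~\eqref{eq:weights} and Fubini's
theorem, the first term of~\eqref{eq:split} has a nonnegative integral.

\emph{The second term.} Let $g(z)=\log\frac{t+z}{t+\beta z}$. On $[0,1]$,
\[
 -g''(z)=\frac{\alpha t}{(t+z)(t+\beta z)}
 \Big(\frac1{t+z}+\frac\beta{t+\beta z}\Big)\geqslant2\gamma,
 \qquad\gamma=\frac{\alpha t}{2(1+t)^3}.
\]
So $g(z)$ and $g(z)+\gamma z^2$ are concave and vanish at zero.
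From~\eqref{eq:major} we get $\ell_{ABC}\geqslant\ell_{BC}$ and
$\ell_{AB}-\ell_B\geqslant\gamma\varepsilon_A$. Hence
$\partial_x\ell_{x,y}\geqslant(1-y)\gamma\varepsilon_A$, and symmetrically
$\partial_y\ell_{x,y}\geqslant(1-x)\gamma\varepsilon_C$. Also
$\phi_{x,y}\geqslant e^{-1/t}$, because $g(z)\leqslant z/t$. Therefore
\[
 -\delta\sR_\alpha\geqslant\frac{\alpha\,\varepsilon_A\varepsilon_C}{16}
 \int_0^\infty\frac{t^2e^{-1/t}}{(1+t)^6}\dif t
 \geqslant\frac{\alpha\,\varepsilon_A\varepsilon_C}{480\,e^{3/2}} .
\]
The last step is Jensen's inequality for the probability density $30t^2(1+t)^{-6}$,
under which $1/t$ has mean $3/2$. Since $480e^{3/2}<2200$, this
proves~\eqref{eq:ssa}.

\emph{Equality.} Two spectra that are related by majorization and have the same
purity coincide. So the stated spectral condition is equivalent to
$\varepsilon_A\varepsilon_C=0$, and it is necessary by~\eqref{eq:ssa}. Conversely,
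put $E=\I_A\otimes\rho_{BC}-\rho\geqslant0$. Then
\[
 \varepsilon_A=\Tr(\rho_{AB}\otimes\I_C)E\geqslant\Tr\rho E
 =\Tr\rho_{BC}^2-\Tr\rho_{ABC}^2\geqslant0 .
\]
If $\varepsilon_A=0$, then $\rho_{AB}$ and $\rho_B$ share their nonzero spectrum,
and so do $\rho_{ABC}$ and $\rho_{BC}$. All the defects $\delta\sS_k^{(D)}$ and
$\delta\sR_\alpha$ then vanish. The case $\varepsilon_C=0$ is symmetric.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:finite}}

\begin{proof}
We use the classical degree-elevation argument for Bernstein coefficients. For any
fixed state, $\delta\sR_\alpha=\sum_jc_j\alpha^j$ is a polynomial of degree less
than $\dim(ABC)$. By~\eqref{eq:Ralpha}, its Bernstein coefficients in degree $n=D-1$
are the numbers $\delta\sS_k^{(D)}$. With $i=k-1$, this means
\[
 \delta\sS_k^{(D)}=\sum_jc_j\prod_{l=0}^{j-1}\frac{(i-l)_+}{n-l}.
\]
The factor with $l=0$ equals $i/n$. Each further factor lies in $[0,1]$ and is
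within $l/n$ of $i/n$. Hence
\begin{equation}\label{eq:elevation}
 \big|\delta\sS_k^{(D)}-\delta\sR_\alpha\big|
 \leqslant\frac{\alpha}{D-1}\sum_j\binom j2|c_j|
 \qquad\text{at}\quad\alpha=\frac{k-1}{D-1}.
\end{equation}
Now assume~\eqref{eq:R}. If $\varepsilon_A\varepsilon_C=0$, all defects vanish.
Otherwise~\eqref{eq:ssa}, which extends to $\alpha=0$ by continuity, dominates the
error in~\eqref{eq:elevation} for every $k$ as soon as
\[
 (D-1)\,\varepsilon_A\varepsilon_C\geqslant2200\sum_j\binom j2|c_j| .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:max}}

\begin{proof}
\emph{Reduction to one spectrum.} Give $A$ an additional system in the state
$\pi_m$. The enlarged state $\pi_m\otimes\rho_{ABC}$ satisfies~\eqref{eq:R}, so
Theorem~\ref{th:ssa} gives
\[
 \sQ(\pi_m\otimes\rho_{ABC})+\sQ(\rho_B)\leqslant
 \sQ(\pi_m\otimes\rho_{AB})+\sQ(\rho_{BC}).
\]
With $g(\sigma)=\sQ(\pi_m\otimes\sigma)-\sQ(\sigma)$, this reads
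$\delta\sQ\leqslant g(\rho_{AB})-g(\rho_{ABC})$. Concavity of the product gap makes
$g$ a symmetric convex function of the spectrum. Depolarizing $C$ is a mixture of
unitary conjugations, so $\rho_{AB}\otimes\pi_r\prec\rho_{ABC}$ and
$g(\rho_{ABC})\geqslant g(\rho_{AB}\otimes\pi_r)$. Put
$\Omega(n)=\sQ(\rho_{AB}\otimes\pi_n)-\sQ(\pi_n)$. We obtain
\begin{equation}\label{eq:Xi}
 \delta\sQ\leqslant H_{mr}-H_m-H_r+1-\Xi,\qquad
 \Xi=\Omega(1)-\Omega(m)-\Omega(r)+\Omega(mr).
\end{equation}

\emph{The sign of $\Xi$.} Write $p(v)=\det(\I+v\rho_{AB})=1+v+v^2q(v)$. The
polynomial $q$ has nonnegative coefficients, and it is zero exactly when $\rho_{AB}$
is pure. Substituting $t=1/(nv)$ in~\eqref{eq:Sk} with $k=D$ gives
\[
 \Omega(n)=\int_0^\infty\frac{(1+v)^{-n}-p(v)^{-n}}n\frac{\dif v}{v^2}
 =\int_0^\infty\!\!\int_{1+v}^{p(v)}z^{-n-1}\dif z\frac{\dif v}{v^2}
 =\int_1^\infty z^{-n-2}\omega(z)\dif z .
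\]
Here, by Tonelli's theorem and with $v=p^{-1}(z)$,
\[
 \omega(z)=z\Big(\frac1v-\frac1{z-1}\Big)=vq+\frac q{1+vq}.
\]
Regard the last expression as a function of two variables. Its partial derivative in
$q$ is $v+(1+vq)^{-2}>0$, and its partial derivative in $v$ is
$q\big(1-q(1+vq)^{-2}\big)$. The latter is nonnegative along $q=q(v)$. Indeed,
$q(v)\leqslant p(1)-2\leqslant e-2<1$ for $v\leqslant1$, and $q\leqslant1+vq$ for
$v\geqslant1$. Thus $\omega$ is nondecreasing.

Let $J(z)=z^{-1}-z^{-m}-z^{-r}+z^{-mr}$. By Descartes' rule it has at most two
positive zeros. We have $J(1)=0$ and $J'(1)=-(m-1)(r-1)<0$, while $J>0$ near
infinity. So there is $z_0>1$ with $J<0$ on $(1,z_0)$ and $J>0$ on $(z_0,\infty)$.
Monotonicity of $\omega$ now gives
\[
 \Xi=\int_1^\infty J(z)\omega(z)\frac{\dif z}{z^2}
 \geqslant\omega(z_0)\int_1^\infty J(z)\frac{\dif z}{z^2}
 =\omega(z_0)\,\frac{(m-1)(r-1)(mr-1)}{2(m+1)(r+1)(mr+1)} .
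\]
Hence $\Xi\geqslant0$, with strict inequality unless $\rho_{AB}$ is pure.
Together with~\eqref{eq:Xi}, this proves~\eqref{eq:max}.

\emph{Equality.} Equality forces $\rho=\proj\psi\otimes\rho_C$. The first hypothesis
then says that $\psi$ has Schmidt rank at most $m$, and the second is automatic. The
defect of this state is the product gap of the Schmidt spectrum and the spectrum of
$\rho_C$. It reaches the value in~\eqref{eq:max} exactly when these spectra are
uniform of lengths $m$ and $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ppt}}

\begin{proof}
\emph{The operator $M$.} Let $u_1,u_2,u_3$ and $w_1,w_2,w_3$ be the words in $U$ and
$W$, in the displayed order. Each $u_i$ commutes with $w_i$, and all other pairs of
distinct words anticommute. The products
\[
 u_1w_1=XZXX,\qquad u_2w_2=YXZY,\qquad u_3w_3=-ZYYZ
\]
therefore commute with all six words, and the product of the first two is the
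third. So $\Pi$ is a projection of rank four that commutes with $U$ and $W$, and
\[
 U^2=W^2=\I,\qquad UW+WU=\tfrac23(4\Pi-\I).
\]
For $G=3U+2W$ this gives $G^2=9\I+16\Pi=(3\I+2\Pi)^2$. Hence $M=|G|+G\geqslant0$.
Orthogonality of Pauli words gives $\Tr G=\Tr G\Pi=0$, so $G$ has each of the
eigenvalues $\pm5$ twice and each of $\pm3$ six times. The partial traces of $M$
are
\[
 M_{AB}=7\I+6U,\qquad M_{BC}=7\I+4W,\qquad M_B=14\I,\qquad M_{AC}=14\I,
\]
where $U$ and $W$ are read without their trivial factor. The nonzero spectra and
their power sums are as follows.
\[
\begin{array}{c|l|r|r|r}
 &\text{eigenvalues (multiplicities)}&\sP_1&\sP_2&\sP_3\\\hline
 ABC&10\ (2),\quad6\ (6)&56&416&3296\\
 B&14\ (4)&56&784&10976\\
 AB&13\ (4),\quad1\ (4)&56&680&8792\\
 BC&11\ (4),\quad3\ (4)&56&520&5432\\\hline
 \delta&&0&0&48
\end{array}
\]

Every word in $M$ has an even number of letters $Y$ in its two middle positions.
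Thus $M$, and with it $\rho^{(\nu)}$, is fixed by transposition on $B$. The operator
$M_{AB}$ is block diagonal in the $Z$ basis of $B_0$, and $M_{BC}$ is block diagonal
in the $X$ basis. The added block in~\eqref{eq:example} is a product operator, so
all two-party marginals of $\rho^{(\nu)}$ are separable. Before normalization, that
block adjoins $\nu$ copies of $L$ to each of the four spectra. Hence
$\delta\sP_2=0$.

Put $T=56+\nu L$, and let $\Gamma_\alpha(u)$ be the defect of
$\sigma\mapsto-\det(\I+\beta u\sigma)/\det(\I+u\sigma)$ evaluated on $M$. The
substitution $t=1/(Tu)$ in~\eqref{eq:defect} gives, for $\rho^{(\nu)}$,
\begin{equation}\label{eq:Gamma}
 \delta\sR_\alpha=\frac1{\alpha T}\int_0^\infty
 b(u)^\nu\,\Gamma_\alpha(u)\frac{\dif u}{u^2},
 \qquad b(u)=\frac{1+\beta Lu}{1+Lu}.
\end{equation}

\emph{Part (i).} Set $z=1+14u$ and
\[
 N=(1+10u)(1+6u)^3=(z+46u^2)^2+8u^3+44u^4 .
\]
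From the table,
\[
 \Gamma_1(u)=(z+13u^2)^{-4}+(z+33u^2)^{-4}-z^{-4}-N^{-2}.
\]
The second derivative of $x^{-4}$ is at most $20$ on $[1,\infty)$, so
\[
 (z+13u^2)^{-4}+(z+33u^2)^{-4}-z^{-4}-(z+46u^2)^{-4}
 \geqslant-20\cdot13\cdot33\,u^4=-8580u^4 .
\]
Convexity of $x^{-2}$ and the bound $N\leqslant e^{28u}$ give
\[
 (z+46u^2)^{-4}-N^{-2}\geqslant16u^3N^{-3}\geqslant16u^3(1-84u).
\]
Adding, we get $\Gamma_1(u)\geqslant16u^3-9924u^4$ for all $u>0$. With $\nu=4$,
equation~\eqref{eq:Gamma} yields
\[
 \delta\sQ\geqslant\frac1T\int_0^\infty\frac{16u-9924u^2}{(1+Lu)^4}\dif u
 =\frac{8L-9924}{3L^3T}=\frac{6076}{3\cdot2000^3\cdot8056}>0 .
\]

\emph{Part (ii).} As $u\to0$,
\[
 \frac{\det(\I+\beta u\sigma)}{\det(\I+u\sigma)}
 =\exp\Big(-\alpha\sP_1u+\frac{1-\beta^2}2\sP_2u^2
 -\frac{1-\beta^3}3\sP_3u^3+O(u^4)\Big).
\]
All four values of $\sP_1$ agree, so the table gives
$\Gamma_\alpha(u)=16(1-\beta^3)u^3+O(u^4)$. Choose $u_0$ with $\Gamma_\alpha>0$ on
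$(0,u_0]$. The function $b$ is positive and strictly decreasing, and
$|\Gamma_\alpha|\leqslant2$. The integral in~\eqref{eq:Gamma} is therefore at least
\[
 b(u_0/2)^\nu\int_0^{u_0/2}\Gamma_\alpha(u)\frac{\dif u}{u^2}
 -\frac2{u_0}\,b(u_0)^\nu,
\]
which is positive for all large $\nu$. The assertion about $\sS_k^{(D)}$ follows
from~\eqref{eq:elevation}, which holds for every state, and continuity in $\alpha$.
\end{proof}

\subsection{Proofs for a classical party}

\subsubsection{Proof of Lemma~\ref{lem:dpi}}

\begin{proof}
Frenkel's formula \cite[Theorem 6]{Frenkel} states that, for positive semidefinite
matrices of arbitrary trace,
\[
 \sB_+(X\|Y)=\int_{-\infty}^\infty\frac{\Tr\big((1-t)X+tY\big)_-}{|t|(t-1)^2}\dif t,
\]
where $Z_-\geqslant0$ is the negative part of $Z$. He uses it to prove data
processing one value of $t$ at a time, and we do the same after averaging over
compressions. By Tonelli's theorem,
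\[
 \sB_k^{(D)}(X\|Y)=\int_{-\infty}^\infty\frac{\Psi((1-t)X+tY)}{|t|(t-1)^2}\dif t,
 \qquad\Psi(Z)=\int\Tr(V^\dagger ZV)_-\dif\mu_{D,k}(V).
\]
The function $\Psi$ is convex and unitarily invariant on Hermitian matrices. For
Hermitian $Z$ and a unital channel $\cE$, we have $\cE(Z)\prec Z$, so $\cE(Z)$ is a
convex combination of unitary conjugates of $Z$ \cite[Section 4.3]{Watrous}. Thus
$\Psi(\cE(Z))\leqslant\Psi(Z)$, and integration over $t$ proves the lemma.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:classical}}

\begin{proof}
Suppose $C$ is classical; the case of $A$ is symmetric. Write
$\rho=\sum_c\omega_c\otimes\proj c$ and $\sigma_c=\Tr_A\omega_c$.
By~\eqref{eq:R}, $\omega_c\leqslant\I_A\otimes\sigma_c$. Following the Gram-matrix
method of~\cite{ZZM,Patil}, form the block matrices
\[
 X=\big[\sigma_c^{1/2}\sigma_{c'}^{1/2}\big]_{c,c'}
 \ \text{ on }\ \cK=\bigoplus_c\operatorname{supp}\sigma_c,\qquad
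 X'=\big[\omega_c^{1/2}\omega_{c'}^{1/2}\big]_{c,c'}
 \ \text{ on }\ \bigoplus_c(A\otimes B).
\]
They have the nonzero spectra of $\rho_B$ and $\rho_{AB}$. Their block pinchings are
$\cP(X)=\rho_{BC}$ and $\cP'(X')=\rho_{ABC}$.

For an orthonormal basis $|a\rangle$ of $A$, let $\Phi$ have the Kraus operators
$K_a=\bigoplus_c\omega_c^{1/2}(|a\rangle\otimes\sigma_c^{-1/2})$, with inverses
taken on supports. Then
\[
 \sum_aK_a^\dagger K_a=\I_\cK,\qquad
 \Phi(\I_\cK)=\bigoplus_c\omega_c^{1/2}(\I_A\otimes\sigma_c^{-1})\omega_c^{1/2}
 \leqslant\I .
\]
Multiplying out the blocks gives $\Phi(X)=X'$ and $\Phi(\cP(X))=\cP'(X')$. Embed
both spaces in $\bbC^D$, adding the orthogonal complement as a further block of each
pinching. With $P$ the projection onto $\cK$, the map
\[
 \cE(Z)=\Phi(PZP)+\Tr[(\I_D-P)Z]\,\frac{\I_D-\Phi(\I_\cK)}{D-\dim\cK}
\]
is a unital channel that extends $\Phi$. If $\dim\cK=D$, then $\Phi$ is already
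unital and the second term is omitted. Lemma~\ref{lem:dpi} gives
$\sB_k^{(D)}(X'\|\cP'(X'))\leqslant\sB_k^{(D)}(X\|\cP(X))$. By~\eqref{eq:pinch},
this is $\delta\sS_k^{(D)}\leqslant0$.

Now let $B$ be classical, with blocks $\omega^b_{AC}$. Replace each block by its
diagonal in a product of eigenbases of its own two marginals, and identify these
bases with the standard ones. The spectra on $AB$, $BC$ and $B$ are unchanged, and
the entropy on $ABC$ does not decrease. The new state is diagonal, so the previous
case applies to it.
\end{proof}

\subsection{Proofs of the applications}

\subsubsection{Proof of Corollary~\ref{cor:spectra}}

\begin{proof}
Expanding the two reduction maps gives
$\delta\sP_2=\Tr[\rho\,(\cR\otimes\mathrm{id}_B\otimes\cR)(\rho)]$.
By~\eqref{eq:redmap}, this is nonnegative if $\rho$ is PPT across $B:AC$.

Suppose that $\rho=\sum_ip_i\proj{b_i}_B\otimes\proj{\psi_i}_{AC}$, with unit
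vectors and $p_i>0$. Then
\[
 \delta\sP_2=\sum_{i,j}p_ip_j|\langle b_i,b_j\rangle|^2
 \big\langle\psi_i,(\cR\otimes\cR)(\proj{\psi_j})\psi_i\big\rangle .
\]
Every term is nonnegative, and the term $i=j$ equals
$2p_i^2\big(1-\sP_2(\Tr_C\proj{\psi_i})\big)$. If $\delta\sP_2=0$, each $\psi_i$ is
therefore a product vector. The state is then fully separable, and
Theorem~\ref{th:ssa} gives $\delta\sQ\leqslant0$. This proves the second assertion.
The third follows from Theorem~\ref{th:ppt}(i), since both defects depend only on
the four spectra.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:exchange}}

\begin{proof}
For an ensemble of states $\sigma_i$ with weights $p_i>0$ and mean $\sigma$,
expanding $\sB_+$ and using~\eqref{eq:compression} gives
\[
 \sum_ip_i\sB_k^{(d)}(\sigma_i\|\sigma)
 =\sS_k^{(d)}(\sigma)-\sum_ip_i\sS_k^{(d)}(\sigma_i).
\]
Take the $\sigma_i$ pure, and apply the identity before and after $\cE$. By
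Lemma~\ref{lem:dpi},
\[
 \sS_k^{(d)}(\cE(\sigma))-\sS_k^{(d)}(\sigma)
 \leqslant\sum_ip_i\sS_k^{(d)}(\cE(\sigma_i)).
\]
The rest is as in \cite[Section 5.6.6]{ZZM}. Raising the ambient dimension to $N$
does not decrease the right side. The states $\cE(\sigma_i)$ and
$\widehat\cE(\sigma_i)$ have the same nonzero spectrum, and concavity of
$\sS_k^{(N)}$ completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The subentropy counterexample of Zhang, Zhang and Ma can be improved until no two
parties are entangled and the conditioning system is only bound entangled with the
rest. It cannot be improved to a state that is undistillable across both outer cuts.
While the cut $AB:C$ stays undistillable, its size cannot be improved either, for a
given Schmidt number and a given dimension of $C$.

Three problems are left open. First, for $1<k<D$ and three nonclassical parties, we
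have proved SSA under~\eqref{eq:R} only when $D\geqslant D_0(\rho)$. We do not know
whether every admissible $D$ works. Second, Theorem~\ref{th:ppt} does not decide
whether separability across $B:AC$ implies SSA for $\sQ$, or whether PPT across
$B:AC$ together with one outer cut does. Third, we do not know whether the
hypothesis $\rho_{ABC}\leqslant\rho_{AB}\otimes\I_C$ can be dropped from
Theorem~\ref{th:max} when $m=\dim A$. That would give the unrestricted maximum of
the subentropy defect, asked for in~\cite{ZZM}, whenever $B$ is large enough.

\end{document}
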